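# The Krylov structure of block-GMRES with deflated restarting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-GMRES with deflated restarting solves systems with $p$ right-hand sides, using subspaces of dimension $m$ that contain $k$ harmonic Ritz vectors. Morgan showed that these are block Krylov subspaces if $p$ divides both $m$ and $k$ and no special linear dependence occurs. We prove that, for almost every choice of right-hand sides, the conditions on $k$ and on linear dependence can both be dropped. This holds in exact arithmetic, in all cycles, and for every rule for selecting the harmonic Ritz vectors. The matrix may be any fixed nonsingular matrix that permits a first cycle without breakdown, except that in real arithmetic its inverse must not be shifted skew-symmetric. We also describe the subspace for arbitrary right-hand sides. Exceptional right-hand sides exist even for symmetric positive definite matrices, and they need not cause a breakdown.

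*Keywords:* Linear equations; GMRES; Block methods; Deflated restarting; Harmonic Ritz vectors; Breakdown

## 1. Introduction

Restarting GMRES discards information about the small eigenvalues. Block-GMRES-DR [14] keeps some of it by carrying harmonic Ritz vectors into the next cycle. The main theorem on this method [14, Theorem 3] says that the augmented subspace is again a block Krylov subspace. It requires the block-size $p$ to divide both the subspace dimension $m$ and the number $k$ of retained vectors. It also assumes that no special cases of linear dependence arise. That assumption concerns vectors produced by all of the previous restarts, so it is not evident that random right-hand sides satisfy it.

In this paper we fix the matrix and show that they do. Suppose that $p$ divides $m$ and that some right-hand sides give a first cycle without breakdown. In real arithmetic, suppose also that $A^{-1}+A^{-\mathrm T}$ is not a multiple of $I$. Then for almost all right-hand sides, every cycle is free of breakdown, has $m$ distinct finite harmonic Ritz values, and uses a block Krylov subspace. The number $k$ is arbitrary and may change between cycles. This is contained in Theorem 10, which also covers some cases where $p$ does not divide $m$.

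Sections 2 and 3 give background on block Krylov subspaces and on deflated restarting. The new results are in Section 4.

## 2. Block Krylov subspaces

We set up notation and then recall a classical normal form.

### 2.1. Notation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{n\times n}$ be nonsingular. Arithmetic is exact. For $S\in\mathbb F^{n\times p}$, let $\mathcal K_j(S)$ be the span of the first $j$ *columns* of $[S,AS,A^2S,\ldots]$, with $\mathcal K_j(S)=\{0\}$ for $j\le0$. This is the usual block Krylov subspace when $p$ divides $j$, and the usual Krylov subspace when $S$ is one vector. For $j\ge 0$,

$$\mathcal K_{j+p}(S)=\operatorname{Span}S+A\mathcal K_j(S).$$

We write $\mathcal W\ominus\mathcal U$ for the orthogonal complement of $\mathcal U$ in $\mathcal W$.

### 2.2. Krylov pairs

Subspaces $(\mathcal V,\mathcal W)$ form a *pair* if $\mathcal V+A\mathcal V\subseteq\mathcal W$. The *width* of the pair is $\dim\mathcal W-\dim\mathcal V$. Define a decreasing sequence of subspaces by

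$$\mathcal W^{(0)}=\mathcal W,\qquad \mathcal W^{(i+1)}=\{v\in\mathcal V: Av\in\mathcal W^{(i)}\}.$$

In particular $\mathcal W^{(1)}=\mathcal V$. The next lemma is a version of the Kronecker–Brunovský normal form [3,8]. We include the proof because formula (2) is needed later.

**Lemma 1.** *For a pair of width $w$, there are an $A$-invariant subspace $\mathcal E$, integers $d_1\ge\cdots\ge d_w\ge0$ and vectors $s_j$ such that*

$$\mathcal V=\mathcal E\oplus\bigoplus_{j=1}^w\mathcal K_{d_j}(s_j),\qquad \mathcal W=\mathcal E\oplus\bigoplus_{j=1}^w\mathcal K_{d_j+1}(s_j),\tag{1}$$

*with $\dim\mathcal K_{d_j+1}(s_j)=d_j+1$. Every such decomposition satisfies*

$$\mathcal W^{(i)}=\mathcal E\oplus\bigoplus_{j=1}^w\mathcal K_{d_j+1-i}(s_j).\tag{2}$$

*So $\mathcal E$ and the $d_j$ are unique, and $\#\{j:d_j\ge i\}=\dim\mathcal W^{(i)}-\dim\mathcal W^{(i+1)}$.*

**Proof.** The subspace $\mathcal E=\bigcap_i\mathcal W^{(i)}$ is invariant. Multiplication by $A$ induces injective maps

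$$\mathcal W^{(i+1)}/\mathcal W^{(i+2)}\to\mathcal W^{(i)}/\mathcal W^{(i+1)}.$$

Choose representatives of a basis of the last nonzero quotient. Multiply them by $A$, complete them to a basis of the preceding quotient, and continue down to $\mathcal W/\mathcal V$. This produces $w$ chains $s_j,\ldots,A^{d_j}s_j$ satisfying (1). Formula (2) follows from (1) by induction on $i$, since $A$ moves each chain forward by one place. □

We call the $d_j$ the *lengths* and the $s_j$ *starting vectors*. A pair is *balanced* if $\mathcal E=\{0\}$ and its lengths differ by at most one. A pair of width $p$ with $\dim\mathcal V=j$ is balanced exactly when it equals $(\mathcal K_j(S),\mathcal K_{j+p}(S))$ for some $S\in\mathbb F^{n\times p}$.

## 3. Deflated restarting

### 3.1. The method

For any subspace $\mathcal V$, let $P$ be the orthogonal projector onto $A\mathcal V$, and define $T:\mathcal V\to\mathcal V$ by

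$$ATv=Pv.$$

The harmonic Ritz condition $Ay-\theta y\perp A\mathcal V$ says that $Ty=y/\theta$. A zero eigenvalue of $T$ is an infinite harmonic Ritz value. It occurs exactly when $\mathcal V\cap(A\mathcal V)^\perp\ne\{0\}$.

A *cycle* starts with a retained subspace $\mathcal Y$ of dimension $k$ and a residual block $R=[r_1,\ldots,r_p]$. Put

$$\mathcal V_j=\mathcal Y+\mathcal K_{j-k}(R),\qquad j\ge k.$$

The cycle chooses $m>k$ and minimizes the residuals over $\mathcal V=\mathcal V_m$, giving $R'=(I-P)R$. It then retains a $T$-invariant subspace $\mathcal Y'\subseteq\mathcal V$ on which $T$ is nonsingular. The next cycle starts with $(\mathcal Y',R')$. The first cycle has $k=0$, and its $R$ is the initial residual block $B$.

These are the subspaces of the algorithm in [14], which adds one Arnoldi vector at a time. There $\mathcal Y'$ is spanned by harmonic Ritz vectors, or by their real and imaginary parts. We allow any choice of $\mathcal Y'$, and $m$ and $k$ may vary between cycles.

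Write $\mathcal R$ and $\mathcal R'$ for the spans of $R$ and $R'$. Put $\mathcal Z=\mathcal Y+\mathcal R$ and $\mathcal W=\mathcal V_{m+p}$. The cycle has *no breakdown* if $\dim\mathcal W=m+p$. The following lemma is essentially [14, Lemma 2], with a proof that needs no independence assumption.

**Lemma 2.** *In every cycle,*

$$\mathcal R\perp A\mathcal Y,\qquad \mathcal Y+\mathcal R=A\mathcal Y+\mathcal R.\tag{3}$$

*Any cycle that starts from data satisfying* (3) *has*

$$\mathcal V_{j+p}=A\mathcal V_j+\mathcal R=A\mathcal V_j+\mathcal Z\quad(j\ge k),\qquad \mathcal R'=\mathcal W\ominus A\mathcal V.\tag{4}$$

**Proof.** Relation (3) is trivial in the first cycle. If it holds, then

$$\mathcal V_{j+p}=\mathcal Y+\mathcal R+A\mathcal K_{j-k}(R)=A\mathcal V_j+\mathcal R,$$

and this subspace contains $\mathcal Z$. Taking $j=m$ and applying $I-P$ gives the rest of (4). Hence $v-ATv\in\mathcal R'$ for every $v\in\mathcal V$. Since $T\mathcal Y'=\mathcal Y'$, relation (3) holds for $(\mathcal Y',R')$. □

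### 3.2. Earlier results

For $p=1$, the Krylov property is due to Morgan [12]; see also [7,13], and [18,19] for eigenvalue methods. The block theorem of [14] gives $\mathcal V=\mathcal K_m(S)$ for some $S\in\mathbb F^{n\times p}$, under the assumptions listed in the introduction. Zhou and Saad [20] give a block Krylov–Schur method, and Agullo, Giraud and Jing [1] extend deflated restarting to inexact breakdowns. The correspondence between block Krylov subspaces and matrix polynomials is developed in [16]. Attainable convergence of restarted block-GMRES is studied in [17], assuming no breakdown.

For symmetric matrices, the rank and conditioning of a block Krylov matrix with a Gaussian starting block are treated in [5,6]. Joubert [10] studies breakdown of Lanczos methods for generic starting vectors. Results of this kind do not carry over directly to the later cycles here, whose starting data are determined by the iteration. The next example shows that absence of breakdown is not enough.

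**Example 1.** Let $p=k=2$ and $m=4$. Define a symmetric positive definite $A$ and a block $B=[b_1,b_2]$ by

$$A^{-1}=\begin{bmatrix}7&0&0&0&1&0\\0&6&0&0&1&0\\0&0&5&0&1&1\\0&0&0&4&0&1\\1&1&1&0&4&0\\0&0&1&1&0&4\end{bmatrix},\qquad B=\begin{bmatrix}49&49\\-36&0\\0&-25\\0&16\\1&2\\0&-1\end{bmatrix}.$$

Then $AB=[7e_1-6e_2,\;7e_1-5e_3+4e_4]$ and $A^2B=[e_1-e_2,\;e_1-e_3+e_4]$. The first cycle has $A\mathcal V=\operatorname{Span}\{e_1,\ldots,e_4\}$ and $R'=[e_5,\,2e_5-e_6]$. Its harmonic Ritz values are $\frac17,\frac16,\frac15,\frac14$. The two smallest have vectors $7e_1+e_5$ and $6e_2+e_5$. So the second cycle uses

$$\mathcal V=\operatorname{Span}\{e_1,e_2,e_5,e_6\}=\mathcal K_3(b_1)\oplus\mathcal K_1(e_6).$$

Here $\mathcal W=\mathcal V+A\mathcal V=A(A^{-1}\mathcal V+\mathcal V)=\mathbb R^6$, so neither cycle breaks down. But the lengths are $3$ and $1$. By Lemma 1, $\mathcal V$ is not $\operatorname{Span}[S,AS]$ for any $6\times2$ matrix $S$.

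## 4. The new results

We first describe one cycle. Then we show that behavior like that of Example 1 has measure zero over all cycles. Finally we find which exceptional lengths can occur after the first restart.

### 4.1. The subspace of one cycle

Throughout, write

$$m-k=lp+h,\qquad 0\le h<p,\qquad t=k+h.$$

If there is no breakdown, choose bases $L$ of $\mathcal V_t$ and $[L,L_1]$ of $\mathcal V_{t+p}$, for instance the Arnoldi vectors. Write $AL=L\Theta+L_1C$. Let $O_i$ have block rows $C,C\Theta,\ldots,C\Theta^{i-1}$, with $O_0$ empty.

**Theorem 3.** *In every cycle, $\mathcal V$ is the direct sum of an invariant subspace and at most $\operatorname{rank}R'$ Krylov subspaces. If there is no breakdown, then $(\mathcal V,\mathcal W)$ has $\mathcal E=L\ker O_t$, all $p$ lengths are at least $l$, and*

$$\#\{j:d_j\ge l+i\}=\operatorname{rank}O_i-\operatorname{rank}O_{i-1},\qquad i\ge1.$$

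**Proof.** By (4), $(\mathcal V,\mathcal W)$ is a pair of width $\operatorname{rank}R'$, so Lemma 1 gives the first statement. Without breakdown, the sum $\mathcal W=A\mathcal V+\mathcal R$ is direct. Then (4) gives $A\mathcal V\cap\mathcal V_{j+p}=A\mathcal V_j$ for $k\le j\le m$. Therefore

$$\mathcal W^{(i)}=\mathcal V_{m+p-ip},\qquad 0\le i\le l+1.\tag{5}$$

In particular $\mathcal W^{(l+1)}=\mathcal V_t$. Next, $ALa\in L\ker O_i$ exactly when $Ca=0$ and $\Theta a\in\ker O_i$. So by induction $\mathcal W^{(l+1+i)}=L\ker O_i$. These kernels are constant for $i\ge t$ by the Cayley–Hamilton theorem. Now apply Lemma 1. □

Suppose $p$ divides $m$ and $k$, and there is no breakdown. Then $\mathcal W=\mathcal V+A\mathcal V$, so the conclusion of [14, Theorem 3] holds *if and only if* the $k\times k$ matrix $O_{k/p}$ is nonsingular. The homogeneous system in Morgan's proof has matrix $O_{k/p-1}$, written in the harmonic Ritz basis.

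For $p=1$, the new starting vector is obtained by applying a polynomial whose roots are the discarded values [12,18]. The next theorem is a block version. It reflects the classical connection between invariant subspaces and divisors of matrix polynomials [9].

**Theorem 4.** *Suppose a cycle has no breakdown and $\mathcal E=\{0\}$, with lengths $d_i$ and starting vectors $s_i$. Put $\mathcal Z'=\mathcal Y'+\mathcal R'$, and let $(\mathcal Y',\mathcal Z')$ have lengths $\kappa_j$ and starting vectors $u_j$. Then $\kappa_j\le d_j$, and there is a $p\times p$ matrix polynomial $\Psi=(\psi_{ij})$ with*

$$u_j=\sum_i\psi_{ij}(A)s_i,\qquad \deg\psi_{ij}\le d_i-\kappa_j,\qquad \det\Psi(z)=\gamma\prod(1-z/\theta).$$

*Here $\gamma\ne0$, and the product is over the finite harmonic Ritz values that are discarded, with multiplicity. If the next cycle adds $l'$ whole blocks, its pair is*

$$\Big(\sum_j\mathcal K_{\kappa_j+l'}(u_j),\ \sum_j\mathcal K_{\kappa_j+l'+1}(u_j)\Big).\tag{6}$$

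**Proof.** By (3), $(\mathcal Y',\mathcal Z')$ is a pair of width $p$. It has no invariant part, because $\mathcal Y'\subseteq\mathcal V$. Since $u_j\in\mathcal W^{(\kappa_j)}$, formula (2) gives $\Psi$ and the degree bounds.

Let $V=[Y,Y_1]$ be a basis of $\mathcal V$, with $Y$ a basis of $\mathcal Y'$. Put $S=[s_1,\ldots,s_p]$ and $U=[u_1,\ldots,u_p]$. In a fixed basis of $\mathcal W$, the determinant of $[(A-zI)V,S]$ is a nonzero constant. Indeed, the vectors $s_i$ and $(A-zI)A^as_i$, $0\le a<d_i$, are a unit triangular transformation of the chains in (1). In the same way, $[(A-zI)Y,U]$ has nonzero constant determinant in $\mathcal Z'$.

We compute $f(z)=\det[(A-zI)V,U]$ in two ways, ignoring nonzero constant factors. First, $U\equiv S\Psi(z)$ modulo $(A-zI)\mathcal V$, so $f$ is $\det\Psi$. Second, by block triangularity, $f$ is the determinant of the map $\mathcal V/\mathcal Y'\to\mathcal W/\mathcal Z'$ induced by $A-zI$. Modulo $\mathcal R'$ we have $(A-zI)v\equiv A(I-zT)v$. Also $A$ induces an isomorphism between these quotients, by (3) and (4). So $f$ is the determinant of $I-zT$ on $\mathcal V/\mathcal Y'$, which is the stated product.

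Since $\det\Psi\not\equiv0$, some permutation $\sigma$ has $\kappa_j\le d_{\sigma(j)}$ for all $j$. Both lists are ordered, so $\kappa_j\le d_j$. Finally, (6) follows by repeated use of (4). □

### 4.2. Counting dimensions

Put $M=A^{-1}$, and let $\mathcal G$ be the set of $p$-dimensional subspaces of $\mathbb F^n$. For $\mathcal R\in\mathcal G$, let $M_{\mathcal R}$ be the orthogonal compression of $M$ to $\mathcal R^\perp$. For $0\le j\le n-p$, let $\mathcal X_j$ be the set of pairs of width $p$ with $\dim\mathcal V=j$. Define

$$\pi_j:\mathcal X_j\to\mathcal G,\qquad \pi_j(\mathcal V,\mathcal W)=\mathcal W\ominus A\mathcal V.$$

The next lemma rests on the standard view of harmonic Rayleigh–Ritz as Rayleigh–Ritz for $A^{-1}$ [11,15].

**Lemma 5.** *The map $(\mathcal V,\mathcal W)\mapsto A\mathcal V$ is a bijection from $\pi_j^{-1}(\mathcal R)$ onto the set of $j$-dimensional invariant subspaces of $M_{\mathcal R}$. On $\mathcal V$ we have $AT=M_{\mathcal R}A$.*

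**Proof.** The pairs over $\mathcal R$ are $(M\mathcal U,\mathcal U\oplus\mathcal R)$, where $\mathcal U\subseteq\mathcal R^\perp$ and $M\mathcal U\subseteq\mathcal U\oplus\mathcal R$. The last inclusion says that $M_{\mathcal R}\mathcal U\subseteq\mathcal U$. A vector $v\in\mathcal V$ has the same projection onto $\mathcal U$ as onto $\mathcal R^\perp$, so $ATv=M_{\mathcal R}Av$. □

We identify subspaces with their orthogonal projectors. The sets and maps below are then semialgebraic in the real and imaginary parts of the entries, by the Tarski–Seidenberg theorem. The *dimension* of such a set means its real dimension, divided by two if $\mathbb F=\mathbb C$. So $\mathcal G$ has dimension

$$D=p(n-p).$$

We use the following facts about semialgebraic sets [2, Sections 2.8 and 9.3].

- If all fibers of a surjective semialgebraic map have dimension at least $d$, the dimension of the domain exceeds that of the image by at least $d$. The same holds with "at most" in both places.
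- A set and its real Zariski closure have the same dimension.
- The zero set of a nonzero polynomial on a real vector space has smaller dimension than the space.
- A subset of a manifold that has smaller dimension is nowhere dense and has measure zero.

The condition we need on $A$ is

$$\text{the Rayleigh quotient } x^*Mx/x^*x \text{ is not constant on }\mathbb F^n\setminus\{0\}.\tag{7}$$

For $\mathbb F=\mathbb C$, this excludes only multiples of $I$. For $\mathbb F=\mathbb R$, it says that $M+M^{\mathrm T}$ is not a multiple of $I$.

*In Lemmas 6–9 we assume* (7), *that $n>p$, and that every complex eigenvalue of $A$ has geometric multiplicity at most $p$.* The last assumption is removed in Theorem 10.

Let $\Omega_j=\{S\in\mathbb F^{n\times p}:\dim\mathcal K_{j+p}(S)=j+p\}$. The map $S\mapsto(\mathcal K_j(S),\mathcal K_{j+p}(S))$ takes $\Omega_j$ onto the balanced pairs in $\mathcal X_j$. Let $\rho_j:\Omega_j\to\mathcal G$ be this map followed by $\pi_j$. The count in the next lemma is of the kind used for strata of quiver Grassmannians [4].

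**Lemma 6.** *We have $\dim\mathcal X_j\le D$, and the unbalanced pairs form a set of dimension less than $D$. Each balanced pair comes from a subset of $\Omega_j$ of dimension $p^2$.*

**Proof.** Over $\mathbb C$, an invariant subspace of dimension $e$ is built by choosing $e$ eigenlines in successive quotients. Geometric multiplicities do not increase in a quotient, so each choice has at most $p-1$ parameters. These subspaces therefore form a variety of dimension at most $e(p-1)$. The same bound holds for the real dimension of its real points.

Fix $e=\dim\mathcal E$ and the lengths $d_i$. In (1) we may take $s_i\perp\mathcal E$. The possible $(\mathcal E,s_1,\ldots,s_p)$ then form a set of dimension at most $e(p-1)+p(n-e)=np-e$.

For a given pair, the valid starting vectors are those $s_i\in\mathcal W^{(d_i)}\ominus\mathcal E$ whose chains are independent modulo $\mathcal E$. This is a nonempty open condition. By (2), they form a set of dimension

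$$\sum_{a,b}\max(0,d_a-d_b+1)=p^2+\delta,\qquad \delta=\sum_{a<b}\max(0,d_a-d_b-1).$$

So the pairs of this type form a set of dimension at most $D-e-\delta$. There are finitely many types, and $e+\delta=0$ exactly for the balanced one. □

**Lemma 7.** *Each $\Omega_j$ is nonempty. If $\mathcal N\subseteq\mathcal G$ is semialgebraic and $\dim\mathcal N<D$, then $\dim\rho_j^{-1}(\mathcal N)<np$ and $\dim\pi_j^{-1}(\mathcal N)<D$.*

**Proof.** We first show that the image of $\pi_j$ has dimension $D$. By Lemma 5 and the Schur form, $\pi_j$ is onto unless $\mathbb F=\mathbb R$, $j$ is odd and $n-p$ is even. In that case it suffices to find an open set of $\mathcal R$ for which $M_{\mathcal R}$ has a real eigenvalue.

By (7), there is a subspace $\mathcal Q$ of dimension $n-p+1$ on which the Rayleigh quotient takes two different values. Let $M_1$ be the compression of $M$ to $\mathcal Q$. Choose $\mu$ strictly between the two values and not an eigenvalue of $M_1$. For a unit vector $r\in\mathcal Q$ and $\mathcal R=\mathcal Q^\perp+\operatorname{Span}\{r\}$, Cramer's rule gives

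$$\det(\mu I-M_{\mathcal R})=\det(\mu I-M_1)\;r^{\mathrm T}(\mu I-M_1)^{-1}r.$$

If $r$ is proportional to $(\mu I-M_1)x$, the last factor has the sign of $x^{\mathrm T}(\mu I-M_1)x$. Both signs occur, so the left side is negative on a nonempty open subset of $\mathcal G$. On that subset $M_{\mathcal R}$ has a real eigenvalue greater than $\mu$.

By Lemma 6, the unbalanced pairs have an image of dimension less than $D$. Hence $\rho_j(\Omega_j)$ has dimension $D$, and $\Omega_j$ is nonempty. So some real polynomial vanishes on $\mathcal N$ but not on all of $\rho_j(\Omega_j)$. Its composition with $\rho_j$ is a nonzero rational function of the real coordinates of $S$. This gives $\dim\rho_j^{-1}(\mathcal N)<np$. By Lemma 6, the balanced pairs over $\mathcal N$ form a set of dimension less than $np-p^2=D$, and so do the unbalanced ones. □

**Lemma 8.** *Let $\mathcal N_0$ be the set of $\mathcal R$ for which $M_{\mathcal R}$ has a zero or multiple eigenvalue. Then $\dim\mathcal N_0<D$.*

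**Proof.** The determinant of $M_{\mathcal R}$ and the discriminant of its characteristic polynomial are rational functions of the real coordinates of a basis of $\mathcal R$. It suffices to show that neither vanishes identically.

*The determinant.* Let $M_1$ be nonsingular, of order at least two, with $x^*M_1x\not\equiv0$. Then $r^*M_1^{-1}r\ne0$ for a dense set of unit vectors $r$. For these $r$, the compression to $r^\perp$ is nonsingular by Cramer's rule. For a nonempty open set of $r$, the form $x^*M_1x$ does not vanish identically on $r^\perp$. So both properties pass to some hyperplane. Start with $M$ and repeat $p$ times.

*The discriminant.* We exclude two sets of dimension less than $D$. The first consists of the $\mathcal R$ for which $M_{\mathcal R}$ has a complex eigenspace of dimension at least two. Over these, $\pi_1$ or $\pi_2$ has infinite fibers by Lemma 5, so Lemma 6 bounds the dimension. The second consists of the $\mathcal R$ that are orthogonal to a complex eigenvector of $M$. If $X$ is a basis of an eigenspace, it has at most $p$ columns. So $R^*X$ has full column rank outside a proper algebraic set of $R$.

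The number of distinct eigenvalues of $M_{\mathcal R}$ is maximal on a nonempty open set. Choose $\mathcal R$ in this set and outside the two excluded ones, and suppose $z_0$ is a multiple eigenvalue. Let $Q$ be an orthonormal basis of $\mathcal R^\perp$ and put $N=M-z_0I$. The matrix $Q^*NQ$ has right and left null vectors $a$ and $b$, unique up to scale. They satisfy $b^*a=0$, since $z_0$ has a single Jordan block of size at least two. Put $x=Qa$ and $y=Qb$. The second exclusion gives $Nx\ne0$.

For $\Delta\in\mathbb F^{n\times(n-p)}$ and small real $\tau$, compress $M$ to the span of $Q+\tau\Delta$. By maximality, $z_0$ does not split. The perturbed eigenvalue is then the mean of an isolated cluster, so it is smooth in $\tau$. Therefore

$$\det\big((Q+\tau\Delta)^*N(Q+\tau\Delta)\big)=O(\tau^2).$$

The adjugate of $Q^*NQ$ is a nonzero multiple of $ab^*$. Differentiating at $\tau=0$ thus gives

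$$b^*\Delta^*Nx+y^*N\Delta a=0\quad\text{for every }\Delta.$$

If $\mathbb F=\mathbb C$, replacing $\Delta$ by $\mathrm i\Delta$ shows that each term vanishes, contradicting $Nx\neq0$.

If $\mathbb F=\mathbb R$, the identity says that $Nx\,b^*+N^{\mathrm T}\bar y\,a^{\mathrm T}=0$. Since $Nx\ne0$, we can scale $b$ so that $b^*=a^{\mathrm T}$. Then $\bar y=x$ and $(M+M^{\mathrm T})x=2z_0x$. So $z_0$ is real, and $a$ is a multiple of a real vector. This contradicts $a^{\mathrm T}a=b^*a=0$. □

### 4.3. The subspaces of all cycles

The exceptional pairs form a small set, but the iteration might still be drawn into that set. We rule this out by showing that the start of a cycle can usually be recovered from its end.

Let $\Sigma_k$ be the set of *states* $(\mathcal Y,R)$ that satisfy (3), with $\dim\mathcal Y=k$ and $\operatorname{rank}R=p$. Each state consists of a pair $(\mathcal Y,\mathcal Z)\in\mathcal X_k$ and a basis of its image under $\pi_k$. So $\dim\Sigma_k\le D+p^2=np$.

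**Lemma 9.** *Let $k<m\le n-p$ and $k\ge(m\bmod p)$. After removing a semialgebraic set of dimension less than $np$ from $\Sigma_k$, the cycle has no breakdown and the map $(\mathcal Y,R)\mapsto(\mathcal V,R')$ is injective.*

**Proof.** If $h>0$, then $t\equiv m\pmod p$ and $t>(m\bmod p)$, so $t\ge p$. We remove the states that violate any of

$$\dim\mathcal W=m+p,\qquad \dim(\mathcal V_t+A\mathcal V_t)\ge t+p,\qquad \mathcal V_t\cap(A\mathcal V_t)^\perp=\{0\}.\tag{8}$$

The last two conditions are imposed only when $h>0$.

*The removed set is small.* By Lemma 6, we need only consider states with $(\mathcal Y,\mathcal Z)$ balanced. Each of these has the form

$$\mathcal Y=\mathcal K_k(S),\qquad R=(I-P_{A\mathcal Y})SG,$$

for a $p^2$-dimensional set of $(S,G)\in\Omega_k\times GL_p(\mathbb F)$. Here $P_{A\mathcal Y}$ is the orthogonal projector onto $A\mathcal Y$. The conditions (8) are lower bounds on the ranks of matrices that are rational in the real coordinates of $(S,G)$. If they hold at one point, they fail only on a set of dimension less than $np+p^2$. The corresponding states then form a set of dimension less than $np$.

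To find such a point, use Lemmas 7 and 8 to choose $S\in\Omega_m$ with $\rho_k(S),\rho_t(S)\notin\mathcal N_0$. By Lemma 5,

$$\mathcal K_j(S)\cap(A\mathcal K_j(S))^\perp=\{0\},\qquad j=k,t.\tag{9}$$

In particular, $\mathcal K_{k+p}(S)=\mathcal Y\oplus\rho_k(S)$. So we can choose $G$ such that $r_i$ is congruent modulo $\mathcal Y$ to column $k+i$ of $[S,AS,\ldots]$. Then (3) holds, and $\mathcal V_j=\mathcal K_j(S)$ for $k\le j\le k+p$. By (4) and induction, this equality holds for all $j\ge k$. The three conditions in (8) now follow from $S\in\Omega_m$, from $t\ge p$, and from (9), respectively.

*The map is injective.* Assume (8). The outcome $(\mathcal V,R')$ determines $\mathcal W=A\mathcal V+\mathcal R'$. By (5), it determines $\mathcal V_t$ and $\mathcal V_{t+p}$. It also determines $R$ modulo $A\mathcal V$. It is enough to recover $\mathcal Y$ and $\mathcal Z$. Indeed, $\mathcal R=\mathcal Z\ominus A\mathcal Y$ is then known, and $\mathcal R\cap A\mathcal V=\{0\}$ fixes $R$. If $h=0$, then $(\mathcal Y,\mathcal Z)=(\mathcal V_t,\mathcal V_{t+p})$ and we are done.

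Let $h>0$. The subspace $\mathcal U=\mathcal W^{(l+2)}$ is known, and $A\mathcal U=A\mathcal V\cap\mathcal V_t$. It is the kernel of the map $\mathcal V_t\to\mathcal V_{t+p}/\mathcal V_t$ induced by $A$. This map is onto by (8), so $\dim\mathcal U=t-p$. The same map sends $\mathcal Y$ into $\mathcal Z/\mathcal V_t$, which has dimension $p-h$. Its kernel on $\mathcal Y$ therefore has dimension at least $k-p+h=t-p$. Hence $\mathcal U\subseteq\mathcal Y$.

The vectors $r_1,\ldots,r_h$ lie in $\mathcal V_t$ and are known modulo $A\mathcal V$, so they are known modulo $A\mathcal U$. They are orthogonal to $A\mathcal U\subseteq A\mathcal Y$, so they are determined. Next,

$$\mathcal Y\subseteq\{v\in\mathcal V_t: r_i^*Av=0,\ i=1,\ldots,h\}.$$

These $h$ equations are independent by the last condition in (8). So the two sides have the same dimension, and $\mathcal Y$ is determined. Finally, $\mathcal V_t+A\mathcal Y$ lies in $\mathcal Z$ and has dimension $t+k-\dim\mathcal U=k+p$. It therefore equals $\mathcal Z$. □

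We now drop the assumption on geometric multiplicities. Define

$$\nu=\max_{S\in\mathbb F^{n\times p}}\dim\mathcal K_{np}(S).$$

This equals $n$ when no geometric multiplicity exceeds $p$. Every subspace of a run lies in the invariant subspace $\mathcal K_{np}(B)$. So a cycle with $m+p>\nu$ must break down.

Call a run *admissible* if $m+p\le\nu$ in every cycle and at least one of the following holds:

(i) $k\ge(m\bmod p)$ in every cycle, including the first;

(ii) $p$ divides $m-k$ in every cycle after the first.

If $p$ divides $m$, then (i) holds for all $k$. This includes the adjustments of $k$ that keep complex conjugate vectors together.

**Theorem 10.** *Let $A$ be nonsingular and satisfy* (7). *There is a set of Lebesgue measure zero in $\mathbb F^{n\times p}$, depending only on $A$ and $p$, with the following property. If $B$ is outside this set, then every cycle of every admissible run from $B$*

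(a) *has no breakdown;*

(b) *has $m$ distinct finite harmonic Ritz values;*

(c) *has $\mathcal V=\mathcal K_m(S)$ and $\mathcal W=\mathcal K_{m+p}(S)$ for some $S\in\mathbb F^{n\times p}$.*

**Proof.** We may assume $\nu>p$, since otherwise there are no admissible runs. Call a cycle *regular* if (a)–(c) hold. Let $\mathcal B$ be the set of $B$ from which some admissible run has an irregular cycle. There are countably many finite lists of parameters $(k,m)$, so $\mathcal B$ is a countable union of semialgebraic sets.

*Geometric multiplicities at most $p$.* Fix a list $(k_1,m_1),\ldots,(k_c,m_c)$ whose entries satisfy the hypotheses of Lemma 9. Call a state in $\Sigma_{k_1}$ *bad* if some sequence of cycles from it, with these parameters, reaches an irregular cycle. We claim that the bad states form a set of dimension less than $np$.

We use induction on $c$. Let $\mathcal F$ be the set of residual blocks of the states that are bad for the list with its first entry deleted. Then $\dim\mathcal F<np$, with $\mathcal F$ empty if $c=1$. Take a bad state outside the set removed in Lemma 9. By Lemma 5, its outcome $(\mathcal V,R')$ falls into one of three cases:

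1. the pair $(\mathcal V,\mathcal W)$ is unbalanced;
2. $\mathcal R'\in\mathcal N_0$;
3. $\mathcal R'\notin\mathcal N_0$ and $R'\in\mathcal F$.

In the first two cases, Lemmas 6–8 place the pair in a set of dimension less than $D$. Choosing the basis $R'$ adds $p^2$ dimensions. In the third case, $M_{\mathcal R'}$ has finitely many invariant subspaces, so each $R'$ allows only finitely many $\mathcal V$. Thus all these outcomes lie in a set of dimension less than $np$. The injectivity in Lemma 9 proves the claim.

The set $\Sigma_0$ consists of the blocks $B$ of full rank. Taking $k_1=0$ and the union over all lists settles the runs of type (i).

For type (ii), apply the claim to the cycles after the first. Their subspaces depend on the residual block only through its span. So the blocks in $\mathcal F$ are exactly the bases of the subspaces in some set $\mathcal N\subseteq\mathcal G$, and $\dim\mathcal N<np-p^2=D$. By Lemma 7, almost every $B$ lies in $\Omega_{m_1}$ and has $\rho_{m_1}(B)\notin\mathcal N\cup\mathcal N_0$. For such $B$, all cycles in the list are regular. Again we take the union over all lists.

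*General $A$.* Put $\mathcal L(B)=\mathcal K_{np}(B)$. For almost every $B$, this invariant subspace has dimension $\nu$. The restriction of $A$ to it has geometric multiplicities at most $p$. Indeed, after complexification, the columns of $B$ span $\mathcal L(B)$ modulo $(A-\lambda I)\mathcal L(B)$ for every $\lambda$.

Suppose the Rayleigh quotient of $M$ has a constant value $\alpha$ on $\mathcal L(B)$. Then $\alpha$ is an eigenvalue of $M$ if $\mathbb F=\mathbb C$, and the real part of one if $\mathbb F=\mathbb R$. So the first column of $B$ satisfies $b_1^*(M-\alpha I)b_1=0$ for one of finitely many $\alpha$. By (7), this happens only on a set of measure zero.

A run that starts in $\mathcal L(B)$ is a run for the restriction of $A$. Hence, for almost every $B$, the first part of the proof shows that $\mathcal B\cap\mathcal L(B)^p$ has measure zero in $\mathcal L(B)^p$. Now define

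$$\Phi(B,C)=\sum_{i=0}^{n-1}A^iBC_i,\qquad C=(C_0,\ldots,C_{n-1}),\quad C_i\in\mathbb F^{p\times p}.$$

For fixed $B$, this is a linear map onto $\mathcal L(B)^p$. By Fubini's theorem, $\Phi^{-1}(\mathcal B)$ has measure zero. So for almost every $C$, the set $\{B:\Phi(B,C)\in\mathcal B\}$ has measure zero. The linear map $B\mapsto\Phi(B,C)$ is also invertible for almost every $C$, because its determinant is a polynomial that equals one at $C=(I,0,\ldots,0)$. Any $C$ with both properties shows that $\mathcal B$ has measure zero. □

In particular, (a)–(c) hold with probability one for Gaussian right-hand sides. The selection rule may depend on $B$ and on the whole history. Condition (7) cannot simply be deleted: if $A$ is real skew-symmetric and $m$ is odd, the compression of $A$ to an $m$-dimensional subspace is singular, so (b) fails.

### 4.4. Exceptional right-hand sides

We return to the parameters of [14], with $m=qp$ and $k=m-lp$, where $1\le l<q$. Suppose the first two cycles have no breakdown. By Theorem 4, the second has lengths $l+\kappa_j$, where

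$$q\ge\kappa_1\ge\cdots\ge\kappa_p\ge0,\qquad \sum_j\kappa_j=k.\tag{10}$$

For a large class of matrices there is no further restriction.

**Theorem 11.** *Let $m$ and $k$ be as above, and let the nonsingular matrix $A$ have $m+p$ eigenvalues in $\mathbb F$ with distinct moduli. For any integers satisfying* (10), *there is a $B$ with the following properties. The first cycle satisfies* (a)–(c). *When the $k$ harmonic Ritz values of smallest modulus are retained, the second cycle has no breakdown, $\mathcal E=\{0\}$, and lengths $l+\kappa_1,\ldots,l+\kappa_p$.*

**Proof.** Restrict $A$ to the span of the corresponding eigenvectors, so that $n=m+p$. Order them by increasing modulus of the eigenvalue. Write $AX_i=X_i\Lambda_i$ for $i=0,1$, where $X_0$ holds the first $m$ and $X_1$ holds the last $p$.

For $C\in\mathbb F^{p\times m}$, solve $\Lambda_1\Gamma-\Gamma\Lambda_0=C$ and put $V(C)=X_0+X_1\Gamma$. Then

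$$AV(C)=V(C)\Lambda_0+X_1C.$$

The matrix of $T$ in the basis $V(C)$ depends smoothly on $C$, and it equals $\Lambda_0^{-1}$ at $C=0$. So near $C=0$ it has a smooth eigenvector matrix $J(C)$ over $\mathbb F$, with $J(0)=I$. The harmonic Ritz values $\theta_i$ are finite and strictly increasing in modulus.

Choose a map $\sigma:\{1,\ldots,m\}\to\{1,\ldots,p\}$ that takes each value $j$ exactly $q$ times, with $\kappa_j$ of these among the first $k$ indices. Let $C_0$ have $i$th column $e_{\sigma(i)}$. By the implicit function theorem, the equation $CJ(\varepsilon C)=C_0$ has a solution near $C_0$ for small $\varepsilon>0$. Let $\mathcal V$ be the span of $V(\varepsilon C)$. Its harmonic Ritz vectors $y_i=V(\varepsilon C)J(\varepsilon C)e_i$ satisfy

$$Ay_i\equiv\varepsilon X_1e_{\sigma(i)}\pmod{\mathcal V}.$$

Put $\mathcal R=(A\mathcal V)^\perp$. Since $T$ is nonsingular, $\mathbb F^n=\mathcal V\oplus\mathcal R$. So $\mathcal R$ has a basis $w_1,\ldots,w_p$ with $w_j\equiv\varepsilon X_1e_j$ modulo $\mathcal V$. As $Ay_i-\theta_iy_i$ lies in $\mathcal R$, we get

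$$Ay_i-\theta_iy_i=w_{\sigma(i)}.$$

For a set $\mathcal I\subseteq\sigma^{-1}(j)$ of size $d\ge1$, put

$$s=\sum_{i\in\mathcal I}\beta_iy_i,\qquad \beta_i=\prod_{a\in\mathcal I,\,a\ne i}(\theta_i-\theta_a)^{-1}.$$

The sum $\sum_i\beta_i\theta_i^b$ is zero for $b<d-1$ and one for $b=d-1$. Hence $\mathcal K_d(s)=\operatorname{Span}\{y_i:i\in\mathcal I\}$ and $\mathcal K_{d+1}(s)=\mathcal K_d(s)\oplus\operatorname{Span}\{w_j\}$. For $d=0$, take $s=w_j$. It follows that $(\mathcal V,\mathbb F^n)$ is balanced. It also follows that $\mathcal Y=\operatorname{Span}\{y_1,\ldots,y_k\}$ and $\mathcal Z=\mathcal Y+\mathcal R$ form a pair with no invariant part and lengths $\kappa_j$. Let $u_j$ be its starting vectors.

It remains to prevent breakdown in the second cycle. The determinant of the $n$ vectors $A^a\tilde u_j$, for $0\le a\le\kappa_j+l$ and $1\le j\le p$, is a polynomial in $\tilde u_1,\ldots,\tilde u_p$. It is nonzero when the $\tilde u_j$ are sums of disjoint groups of $\kappa_j+l+1$ eigenvectors. So it is nonzero for some $\tilde u_j$ arbitrarily close to the $u_j$.

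These vectors generate a nearby pair $(\tilde{\mathcal Y},\tilde{\mathcal Z})$ with lengths $\kappa_j$. Put $\tilde{\mathcal R}=\tilde{\mathcal Z}\ominus A\tilde{\mathcal Y}$ and $\tilde{\mathcal V}=M\tilde{\mathcal R}^\perp$. The pair $(\tilde{\mathcal V},\mathbb F^n)$ is still balanced, since this amounts to the open condition $\mathcal W^{(q+1)}=\{0\}$. Let $B$ consist of its starting vectors. The first cycle from $B$ satisfies (a)–(c) and ends with residual space $\tilde{\mathcal R}$. By Lemma 5, $\tilde{\mathcal Y}$ is invariant under its operator $T$. By continuity, $\tilde{\mathcal Y}$ belongs to the $k$ smallest harmonic Ritz values. Formula (6) and the choice of the $\tilde u_j$ complete the proof. □

For $p\ge2$, condition (10) allows $\kappa_1=k/p+1$ and $\kappa_p=k/p-1$. So for these matrices and parameters, the exceptional set in Theorem 10 contains blocks for which (c) fails without any breakdown in the first two cycles.

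## 5. Conclusion

For a fixed nonsingular matrix satisfying (7) and almost all right-hand sides, every admissible run of block-GMRES-DR uses block Krylov subspaces in all of its cycles. When $p$ divides $m$, nothing is required of $k$ beyond $k<m$. For the other right-hand sides, the subspace is an invariant subspace plus at most $p$ Krylov subspaces. Without breakdown, their lengths can be read from the ranks of small matrices.

Two cases are not settled here. One is real arithmetic when $A^{-1}$ is shifted skew-symmetric. The other is fixed $m$ and $k$ with $p$ dividing neither $m$ nor $m-k$. If $k\ge p-1$, shortening only the first cycle to a multiple of $p$ brings the second case under Theorem 10.

Our results do not give convergence rates or bounds on conditioning. It would be useful to estimate how close a run with random right-hand sides comes to the exceptional set.

## References

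[1] E. Agullo, L. Giraud, Y.-F. Jing, Block GMRES method with inexact breakdowns and deflated restarting, SIAM J. Matrix Anal. Appl. 35 (2014) 1625–1651.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] P. Brunovský, A classification of linear controllable systems, Kybernetika 6 (1970) 173–188.

[4] G. Cerulli Irelli, E. Feigin, M. Reineke, Quiver Grassmannians and degenerate flag varieties, Algebra Number Theory 6 (2012) 165–194.

[5] T. Chen, The Lanczos algorithm for matrix functions: a handbook for scientists, arXiv:2410.11090, 2024.

[6] T. Chen, E.N. Epperly, R.A. Meyer, C. Musco, A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486, 2025.

[7] M. Eiermann, O.G. Ernst, O. Schneider, Analysis of acceleration strategies for restarted minimal residual methods, J. Comput. Appl. Math. 123 (2000) 261–292.

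[8] F.R. Gantmacher, The Theory of Matrices, vol. 2, Chelsea, New York, 1959.

[9] I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, New York, 1982.

[10] W. Joubert, Lanczos methods for the solution of nonsymmetric systems of linear equations, SIAM J. Matrix Anal. Appl. 13 (1992) 926–943.

[11] R.B. Morgan, Computing interior eigenvalues of large matrices, Linear Algebra Appl. 154–156 (1991) 289–309.

[12] R.B. Morgan, Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations, SIAM J. Matrix Anal. Appl. 21 (2000) 1112–1135.

[13] R.B. Morgan, GMRES with deflated restarting, SIAM J. Sci. Comput. 24 (2002) 20–37.

[14] R.B. Morgan, Restarted block-GMRES with deflation of eigenvalues, Appl. Numer. Math. 54 (2005) 222–236.

[15] C.C. Paige, B.N. Parlett, H.A. van der Vorst, Approximate solutions and eigenvalue bounds from Krylov subspaces, Numer. Linear Algebra Appl. 2 (1995) 115–133.

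[16] M. Rinelli, R. Vandebril, Block Krylov subspaces and orthogonal matrix polynomials: a structural correspondence with applications to unitary matrices, arXiv:2605.16954, 2026.

[17] K.M. Soodhalter, Admissible and attainable convergence behavior with stagnation mirroring in restarted (block) GMRES, arXiv:2509.17077, 2025.

[18] D.C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method, SIAM J. Matrix Anal. Appl. 13 (1992) 357–385.

[19] G.W. Stewart, A Krylov–Schur algorithm for large eigenproblems, SIAM J. Matrix Anal. Appl. 23 (2001) 601–614.

[20] Y. Zhou, Y. Saad, Block Krylov–Schur method for large symmetric eigenvalue problems, Numer. Algorithms 47 (2008) 341–359.
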